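# Uniformly Consistent Estimators of the Characteristic Function for Self-Similar Distributions and Random Series

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study uniform estimation of the characteristic function for two classical kinds of singular distributions. For the class of mixtures of discrete, absolutely continuous and self-similar distributions (generated by increasing affine maps), an estimator consistent uniformly on $[-T_n,T_n]$ exists if and only if $\log\log T_n/n\to0$. Suppose next that only the location is unknown, and that the distribution is either self-similar or that of an infinite series of independent, nondegenerate, finite-valued terms whose probabilities are bounded away from zero. Then an estimator consistent uniformly on the whole line exists if and only if the characteristic function vanishes at infinity. For the Bernoulli convolution with ratio $\rho$, it fails to exist exactly when $1/\rho$ is a Pisot number other than 2. For location models with self-similar errors of equal ratios, we find the smallest limiting error.

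*Key words:* Characteristic function, consistency, singular distribution, self-similar distribution, Pisot number

## 1. Introduction

Consider independent observations $X_1,\dots,X_n$ with distribution $F$ and characteristic function $f$, and let $f_n$ be their empirical characteristic function. Write $\|g\|_T=\sup_{|t|\le T}|g(t)|$ and $\|g\|=\sup_t|g(t)|$. Csörgő and Totik (1983) showed that $\|f_n-f\|_{T_n}\to0$ almost surely whenever $\log T_n/n\to0$, and that for absolutely continuous $F$ this range cannot be enlarged. For discrete $F$ the convergence is uniform on the whole line (Feuerverger and Mureika, 1977). Lebedeva and Ushakov (2007) constructed an estimator consistent on the whole line for every $F$ without a singular component. They left the singular case open, suspected that no such estimator exists there, and doubted that this case occurs in applications.

Singular distributions do occur, as stationary laws of autoregressions with discrete innovations and as laws of discounted sums of random payments. The standard example is the Bernoulli convolution, the law of $\sum_{k\ge1}\pm\rho^k$ with independent fair signs. It is singular for $\rho<1/2$. In this work, we settle the question for two broad classes containing this example.

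A distribution is called *Rajchman* if its characteristic function vanishes at infinity. It is called *self-similar* if it is the law of
$$Z=\lim_{k\to\infty}\phi_{i_1}\circ\dots\circ\phi_{i_k}(0),\qquad \phi_j(x)=r_jx+b_j,\quad 0<r_j<1 .$$
Here the letters $i_1,i_2,\dots$ are independent, they take finitely many values $j$ with probabilities $p_j>0$, and the maps have no common fixed point. No separation condition is imposed. A *Pisot number* is an algebraic integer greater than 1 whose other conjugates have modulus less than 1.

In the *location model* generated by $F$, the observations are $X_i=\theta+Z_i$, where the errors $Z_i$ have the known distribution $F$. The function to be estimated is then $f_\theta(t)=e^{it\theta}f(t)$. An estimator is any jointly Borel function of $t$ and the observations.

Our results are as follows.

* In the location model with self-similar errors, consistency on the whole line is possible exactly when $F$ is Rajchman. Otherwise the longest attainable interval is doubly exponential in $n$ (Theorem 1).
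* For mixtures of discrete, absolutely continuous and self-similar distributions, with everything unknown, the exact condition is $\log\log T_n/n\to0$ (Theorem 2). This range is exponentially longer than that of Csörgő and Totik.
* The Rajchman condition is also necessary and sufficient in location models whose errors are infinite series of independent, nondegenerate, finite-valued terms with probabilities bounded away from zero (Theorem 3).
* For self-similar errors with equal ratios, the smallest limiting error is given by an explicit formula (Theorem 4).

By the theorem of Erdős (1939) and Salem (1943), a Bernoulli convolution fails to be Rajchman exactly when $1/\rho$ is a Pisot number other than 2. So a consistent estimator exists for $\rho=2/5$ and does not exist for $\rho=1/3$, although both laws are singular. In particular, one unknown location parameter is enough to confirm the suspicion of Lebedeva and Ushakov.

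The closest earlier results known to us concern other metrics. Devroye and Györfi (1990) proved that no estimator is consistent in total variation for all distributions. For infinitely many Bernoulli means, Devale et al. (2025) showed that separability is sufficient but not necessary for consistency. In the same setting, Cohen et al. (2025) obtained lower bounds from coordinates at which all observations agree, and we use this idea repeatedly.

Several other devices are borrowed. Interchanging two maps is standard for self-similar measures (Saglietti et al., 2018; Varjú and Yu, 2022). The counting in Lemma 3 is that of Erdős (1940), and the search in Section 3 is in the spirit of Kushilevitz and Mansour (1993). Lemma 5 adapts the lemma of Weil (1940) on one-parameter subgroups. Lemma 6 is related to the analysis of Sidorov and Solomyak (2003).

Two simple facts will be used. First, by Hoeffding's inequality, an average $\bar W$ of $n$ independent copies of a complex variable $W$ with $|W|\le1$ satisfies
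$$P(|\bar W-EW|\ge x)\le4e^{-nx^2/4}.\tag{1}$$
Second, the kernel estimator $f_n^*(t)=f_n(t)e^{-t^2/n^2}$, of the type studied by Lebedeva and Ushakov, satisfies for every $F$
$$\limsup_{n\to\infty}\|f_n^*-f\|\le\limsup_{t\to\infty}|f(t)|\quad\text{a.s.}\tag{2}$$
Indeed, its error is at most $\|f_n-f\|_{n^2}+2e^{-n^2}+\sup_t|f(t)|(1-e^{-t^2/n^2})$. So the Rajchman condition is always sufficient for consistency on the whole line. Throughout, $T_n\ge3$.

## 2. Self-similar case

In this section, we consider the location model with a self-similar $F$. Its characteristic function satisfies $f(t)=\sum_jp_je^{itb_j}f(r_jt)$, so
$$|f(t)|\le\max_j|f(r_jt)|.\tag{3}$$
We use the following theorem of Brémont (2021), which builds on Li and Sahlsten (2022). If $F$ is not Rajchman, then
$$r_j=\beta^{-l_j}\tag{4}$$
for a Pisot number $\beta$ and positive integers $l_j$ with greatest common divisor 1.

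**Theorem 1.** *Let $F$ be self-similar. If $F$ is Rajchman, then $\|f_n^*-f_\theta\|\to0$ a.s. for every $\theta$. Otherwise there are constants $0<c<C$, depending on $F$, with the following properties.*

*(i) If $\log\log T_n\le cn$ for all large $n$, there is an estimator, whose realizations are characteristic functions, such that $\|\hat f_n-f_\theta\|_{T_n}\to0$ a.s. for every $\theta$.*

*(ii) If $\log\log T_n\ge Cn$ for infinitely many $n$, in particular if $T_n=\infty$, then no estimator satisfies $\|\hat f_n-f_\theta\|_{T_n}\to0$ in probability for every $\theta\in[0,1]$.*

The first assertion follows from (2). For the rest of the section, $F$ is not Rajchman.

**Lemma 1.** *There is $\varepsilon_0>0$ such that, for every finite $T\ge3$, some set $\Gamma_T\subset(0,T]$ of $O(\log T)$ points satisfies*
$$\max_{t\in\Gamma_T}|f_{\theta+h}(t)-f_\theta(t)|\ge\varepsilon_0\quad\text{whenever }\ \pi/T\le|h|\le T .$$

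**Proof.** Put $\delta=\frac12\limsup_{t\to\infty}|f(t)|$ and $r=\min r_j$. Start from a point $t>T$ with $|f(t)|\ge\delta$. By (3), we can multiply it repeatedly by suitable ratios $r_j$ while keeping $|f|\ge\delta$. Let $\Gamma_T$ consist of the points of this sequence that lie in $[r/T,T]$. There are $O(\log T)$ of them.

The first point $t$ of the sequence not exceeding $\pi/|h|$ satisfies $r\pi<t|h|\le\pi$. It belongs to $\Gamma_T$, and $|e^{ith}-1|\ge2r$. Take $\varepsilon_0=2r\delta$. ■

**Lemma 2.** *Let $3\le T<\infty$, and let $E$ be an event in the probability space of the errors. Suppose that a measure-preserving bijection $\sigma$ of $E$ adds the same number $h=h(\omega)$ to all of $Z_1,\dots,Z_n$, where $\pi/T\le|h|\le1/4$. Then every estimator satisfies*
$$\int_0^1P\left(\|\hat f_n-f_\theta\|_T\ge\varepsilon_0/2\right)d\theta\ge P(E)/4 .$$

**Proof.** Let $\mu$ be the product of Lebesgue measure and $P$. Let $S\subset[0,1]\times E$ be the set of pairs $(\theta,\omega)$ for which the error is less than $\varepsilon_0/2$. The map $(\theta,\omega)\mapsto(\theta-h,\sigma\omega)$ preserves $\mu$ and leaves the observations unchanged. By Lemma 1, the image of $S$ is disjoint from $S$. Both sets lie in $[-1/4,5/4]\times E$, so $\mu(S)\le\frac34P(E)$. ■

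We now describe the maps $\sigma$ to be used. Number the $\phi_j$ so that $\phi_1$ and $\phi_2$ have different fixed points. Then $\phi_1\circ\phi_2-\phi_2\circ\phi_1$ is a constant $\Delta\ne0$.

Say that a sequence of letters *visits* the levels $l_{i_1}+\dots+l_{i_s}$, $s\ge0$. A level $k$ is a *switch* of type 12 if it is visited and the next two letters are $1,2$. Type 21 is defined likewise. Interchanging the two letters preserves probabilities and changes $Z$ by $\pm\beta^{-k}\Delta$. It affects no visited level outside $(k,k+l_1+l_2)$.

Whether $k$ is a switch, and of which type, is known when the sequence first reaches or passes the level $k+l_1+l_2$. The overshoot at that moment is bounded. Since the $l_j$ have greatest common divisor 1, the renewal theorem gives an integer $L>l_1+l_2$ and $q\in(0,1)$ with the following property.

**(S)** If $L\le k_1<k_2<\dots$ have gaps at least $L$, then each $k_j$ is a switch of type 12 with conditional probability at least $q$, given what happens at $k_1,\dots,k_{j-1}$.

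An interchange at one of these levels does not alter what happens at the others.

**Proof of Theorem 1.** (i) Put $T=nT_n$. Let $\hat\theta$ be the smallest minimizer of $\max_{\Gamma_T}|f_n-f_{\theta'}|$ over $\theta'\in[-n,n]$, and let $\hat f_n=f_{\hat\theta}$.

Suppose that $|\theta|\le n$ and $\max_{\Gamma_T}|f_n-f_\theta|<\varepsilon_0/2$. Then $\max_{\Gamma_T}|f_{\hat\theta}-f_\theta|<\varepsilon_0$, and Lemma 1 gives $|\hat\theta-\theta|<\pi/T$. Hence $\|\hat f_n-f_\theta\|_{T_n}\le\pi/n$. By (1), the exceptional probability is $O(\log(nT_n)\,e^{-n\varepsilon_0^2/16})$. It is summable if $c<\varepsilon_0^2/16$.

(ii) Take $C>\max(c,\log(1/q))$. Decreasing $T_n$ if necessary, assume that it is finite. Put $J=\lceil q^{-n}\rceil$. Let $E$ be the event that one of the levels $jL$, $J<j\le2J$, is a switch of the same type in all $n$ sequences of letters. By (S),
$$P(E)\ge1-(1-q^n)^J\ge1-e^{-1}.$$
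Let $\sigma$ perform the interchange in all $n$ sequences at the first such level. This is a measure-preserving involution of $E$. It adds to all errors a number $h$ with
$$|\Delta|\beta^{-2JL}\le|h|\le|\Delta|\beta^{-JL}.$$
So Lemma 2 applies for all large $n$ with $\log\log T_n\ge Cn$. Its conclusion contradicts consistency, by dominated convergence. ■

Thus $\theta$ itself can be estimated with an error $o(\exp(-e^{cn}))$, but not with an error $o(\exp(-e^{Cn}))$. We do not determine the best constants in general. For the Cantor distribution the threshold is exact.

**Proposition 1.** *Let $b\ge3$ be an integer, and let $F$ be the law of $\sum_kb^{-k}\xi_k$, where the digits $\xi_k$ are independent and uniform on $\{0,\dots,b-2\}$. If some estimator satisfies $\|\hat f_n-f_\theta\|_{T_n}\to0$ in probability for every $\theta$, then*
$$\left(\frac{b-2}{b-1}\right)^n\log T_n\to0 .$$
*For $b=3$, this condition, $2^{-n}\log T_n\to0$, is also sufficient.*

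**Proof.** Necessity. The law is self-similar and is not Rajchman, because $f(2\pi b^m)=f(2\pi)\ne0$. We may assume that $T_n$ is finite. Arrange the digits of the errors in $n$ rows. Call a column *movable* if its largest and smallest digits differ by at most $b-3$. Columns are movable independently, each with probability at least $((b-2)/(b-1))^n$.

Let $E$ be the event that some column $k$ with $3\le k\le\log_b(T_n/\pi)$ is movable. In the first such column, add 1 to all digits if the largest is less than $b-2$. Otherwise subtract the smallest digit from all of them. This defines a measure-preserving bijection of $E$ with $b^{-k}\le|h|\le b^{1-k}$. Lemma 2 shows that consistency forces $P(E)\to0$, which implies the stated condition.

Sufficiency for $b=3$. The difference $X_i-X_1$ has a ternary expansion with digits $\xi_{ik}-\xi_{1k}\in\{-1,0,1\}$, and this expansion is almost surely unique. Put $\hat\xi_k=1$ if the $k$th digit of some difference is $-1$, and $\hat\xi_k=0$ otherwise. Then $\hat\xi_k=\xi_{1k}$ unless column $k$ consists of ones. Hence $\hat\theta=X_1-\sum3^{-k}\hat\xi_k$ satisfies $T_n|\hat\theta-\theta|\le2/n$ with probability at least $1-2^{-n}\log_3(nT_n)$. Take $\hat f_n=f_{\hat\theta}$. ■

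## 3. Mixtures

In this section, nothing about the distribution of the observations is known except the class to which it belongs. Write $F=F_d+F_c$ for its discrete and continuous parts, with Fourier transforms $f_d$ and $f_c$. Let $\mathcal M$ be the class of all $F$ for which $F_c$ is a limit in total variation of finite positive combinations of Rajchman and self-similar distributions.

This class contains every distribution without a singular component. It also contains every distribution whose singular component is absolutely continuous with respect to a countable mixture of self-similar laws. Indeed, a self-similar law $H$ is a mixture of its images under the compositions of $k$ maps. These images are self-similar and have small supports when $k$ is large. Their positive combinations therefore approximate any law with a continuous density with respect to $H$, and general densities follow by approximation in $L^1$.

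**Theorem 2.** *An estimator such that $\|\hat f_n-f\|_{T_n}\to0$ in probability for every $F\in\mathcal M$ exists if and only if*
$$\frac{\log\log T_n}{n}\to0,\quad n\to\infty.\tag{5}$$
*Under (5), it can be chosen so that the convergence is almost sure and its realizations are characteristic functions.*

The construction rests on two facts. A self-similar law has very few large frequencies, and by (3) each of them can be reached from a smaller one.

**Lemma 3.** *Let $g$ be the characteristic function of a self-similar law that is not Rajchman, and let $\delta>0$. There is $M$ such that, for every $T\ge3$, the set $\{|t|\le T:|g(t)|\ge\delta\}$ is covered by at most $M(\log T)^M$ intervals of unit length.*

**Proof.** Use the notation of Section 2. Write $t\beta^{-k}\Delta/(2\pi)=a_k+\epsilon_k$, with $a_k$ an integer and $|\epsilon_k|\le1/2$. Call $k\ge0$ *bad* if $|\epsilon_k|\ge\eta=1/(2\beta+2)$.

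Take $s$ bad levels spaced as in (S). Condition on the sequence of letters, with the types of the switches at these levels erased. The erased types are independent and fair. A switch at level $k$ contributes to the conditional characteristic function a factor of modulus $|\cos\pi\epsilon_k|\le\cos\pi\eta$. By (S),
$$|g(t)|\le\big(1-q(1-\cos\pi\eta)\big)^s .$$
So if $|g(t)|\ge\delta$, the number of bad levels is at most a constant $M_0$.

If neither $k$ nor $k+1$ is bad, then $|a_k-\beta a_{k+1}|<1/2$, and $a_{k+1}$ determines $a_k$. In any case it leaves at most $\beta+2$ possibilities. Also $a_{k_0}=0$ for all $|t|\le T$, with some $k_0=O(\log T)$. Hence $a_0$ takes at most $(k_0+2)^{M_0}(\beta+2)^{2M_0}$ values. Each value confines $t$ to an interval of length $2\pi/|\Delta|$. ■

**Proof of Theorem 2.** Necessity. If (5) fails, choose $b$ so that $\log((b-1)/(b-2))<\limsup n^{-1}\log\log T_n$. All translates of the law in Proposition 1 belong to $\mathcal M$, and that proposition excludes a consistent estimator.

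Sufficiency. Put
$$m=\left\lceil\sqrt{n\max(1,\log\log T_n)}\right\rceil,\qquad n'=\lfloor\sqrt{mn}\rfloor .$$
Then $m\ge\sqrt n$, $\log\log T_n=o(m)$, $m=o(n')$ and $n'=o(n)$. Only large $n$ need be considered.

Let $G$ be the grid $m^{-1}\mathbb Z$, let $G_0=G\cap[-m,m]$, and let $[t]$ be the grid point nearest to $t$ (the smaller one if there are two). Enumerate the algebraic numbers greater than 1 as $\beta_1,\beta_2,\dots$. The *successors* of $s\in G$ are the points $s'\in G$ with $|s'|\le T_n+1$ and $|s'-\beta_is|\le1$ for some $i\le m$.

For a set $J\subset\{1,\dots,n'\}$ of $m$ indices, let $f_J$ be the empirical characteristic function of the corresponding observations. For a positive integer $\ell\le m$, let $\Lambda(J,\ell)$ be the smallest set that contains $G_0$ and contains the successors of each of its points $s$ with $|f_J(s)|\ge1/(2\ell)$. Let $\Lambda_n$ be the union of $G_0$ and all those sets $\Lambda(J,\ell)$ that have at most $e^m$ points. Then $\Lambda_n$ depends only on $X_1,\dots,X_{n'}$, and
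$$|\Lambda_n|\le|G_0|+m2^{n'}e^m=e^{o(n)}.\tag{6}$$

Following Lebedeva and Ushakov, write $f_n=u_n+v_n$, where $u_n$ comes from the repeated values in the sample and $v_n$ from the values seen once. Define
$$\tilde f_n(t)=u_n(t)+v_n([t])\,I_{([t]\in\Lambda_n)}.$$
We prove in three steps that $\|\tilde f_n-f\|_{T_n}\to0$ a.s.

*Step 1. The discrete part and the selected frequencies.* Almost surely, only atoms are repeated, every atom is eventually repeated, and the empirical masses of the atoms converge to the true masses in $\ell^1$. Hence $\|u_n-f_d\|\to0$. Moreover, $v_n(t)$ differs by $o(1)$, uniformly in $t$, from
$$\frac1n\sum_{k=1}^ne^{itX_k}I_{(X_k\text{ is not an atom})}.$$
The first $n'$ terms contribute $o(1)$. Apply (1) to the others, conditionally on $\Lambda_n$. By (6) and the Borel–Cantelli lemma, $\max_{\Lambda_n}|v_n-f_c|\to0$ a.s. Since $f_c$ is uniformly continuous, it remains to show that $|f_c(t)|$ is uniformly small when $|t|\le T_n$ and $[t]\notin\Lambda_n$.

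*Step 2. One component.* Fix $\delta=1/\ell$. Let $H$ be Rajchman or self-similar, with characteristic function $g$. Suppose that $F\ge\alpha H'$, where $\alpha>0$ and the distribution $H'$ is within $\delta/8$ of $H$ in the total variation norm. We claim that almost surely, for all large $n$,
$$|t|\le T_n,\ \ |g(t)|\ge\delta\quad\Longrightarrow\quad[t]\in\Lambda_n.\tag{7}$$
If $H$ is Rajchman, this holds because $G_0\subset\Lambda_n$. Suppose that it is not.

Enlarge the probability space so that each observation is, independently with probability $\alpha$, a draw from $H'$. Let $J$ consist of the first $m$ such indices. Since $m=o(n')$, almost surely $J\subset\{1,\dots,n'\}$ for large $n$.

Let $A$ consist of $G_0$ and the successors of all $s\in G$ with $|s|\le T_n+m$ and $|g(s)|\ge\delta/4$. This set is not random. By Lemma 3,
$$|A|=O\big(m^3\log^M(T_n+m)\big)=e^{o(m)}.$$
By (1) and the inequality $m\ge\sqrt n$, almost surely for large $n$,
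$$|f_J(s)-g(s)|<\delta/4\quad\text{for all }s\in A.\tag{8}$$
Under (8), every $s\in A$ with $|f_J(s)|\ge\delta/2$ has all its successors in $A$. Hence $\Lambda(J,\ell)\subset A$. This set therefore has at most $e^m$ points and is included in $\Lambda_n$.

Now let $|t|\le T_n$ and $|g(t)|\ge\delta$. We show that $[t]\in\Lambda(J,\ell)$, by induction on the number of multiplications by $\max r_j$ needed to bring $|t|$ to $m$ or below. If $|t|\le m$, then $[t]\in G_0$. Otherwise (3) gives $t'=r_jt$ with $|g(t')|\ge\delta$, and $[t']\in\Lambda(J,\ell)$ by induction. For large $n$, uniform continuity gives $|g([t'])|\ge3\delta/4$, so $|f_J([t'])|\ge\delta/2$ by (8). By (4), $1/r_j$ is algebraic, so it is among $\beta_1,\dots,\beta_m$ for large $n$. Finally,
$$\big|[t]-[t']/r_j\big|\le\frac{1+1/r_j}{2m}\le1 .$$
So $[t]$ is a successor of $[t']$, and (7) is proved.

*Step 3. All components.* If $F_c=0$, there is nothing left to prove. Otherwise choose a finite positive combination $Q=\sum\alpha_iH_i$ of Rajchman and self-similar laws, with $\sum\alpha_i\le1$, within $\delta^2/16$ of $F_c$ in the total variation norm. Let $w\le1$ be the density of $F_c\wedge Q$ with respect to $Q$. Then $\int(1-w)\,dQ\le\delta^2/16$. So the indices $i$ with $\int(1-w)\,dH_i>\delta/16$ have total weight at most $\delta$.

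For each other index, the normalized measure $wH_i$ is within $\delta/8$ of $H_i$, and $F\ge\alpha_iwH_i$. Step 2 therefore applies to it. Almost surely for large $n$, every $t$ with $|t|\le T_n$ and $[t]\notin\Lambda_n$ satisfies
$$|f_c(t)|\le\delta^2/16+\delta+\delta\le3\delta .$$
Since $\ell$ is arbitrary, $\|\tilde f_n-f\|_{T_n}\to0$ a.s.

It remains to make the realizations characteristic functions. Enumerate the characteristic functions of the finitely supported laws with rational atoms and weights. They are dense in the set of all characteristic functions for $\|\cdot\|_{T_n}$. Let $\hat f_n$ be the first one whose distance from $\tilde f_n$ is within $1/n$ of the infimum. Then $\|\hat f_n-f\|_{T_n}\le2\|\tilde f_n-f\|_{T_n}+1/n$. ■

## 4. Random series

In this section, we return to the location model and drop self-similarity. Let $Y_1,Y_2,\dots$ be independent. Suppose that $Y_k$ takes its values in a finite set $A_k$ of at least two points, each with probability at least $p>0$, where $p$ does not depend on $k$. Suppose that $\sum Y_k$ converges almost surely, and let $F$ be the law of the sum. This covers every infinite moving average of independent, identically distributed, nondegenerate, finite-valued innovations.

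By Lévy's theorem on infinite convolutions, $F$ is continuous, since the product of the largest probabilities of the terms is zero. Symmetrization and the three series theorem give
$$\sum_k(\operatorname{diam}A_k)^2<\infty.\tag{9}$$

**Theorem 3.** *For such $F$, an estimator satisfying $\|\hat f_n-f_\theta\|\to0$ in probability for every $\theta$ exists if and only if $F$ is Rajchman. If $F$ is not Rajchman, there is $a>0$ such that, for every $n$ and every estimator, $\|\hat f_n-f_\theta\|\ge a$ a.s. for almost every $\theta$.*

Fix $n$, and arrange the terms of the $n$ errors in an array $\omega$ with $n$ rows. Let $B$ be a finite set of columns. In each column of $B$ whose entries all coincide, replace the common value by an independent draw from its conditional law, given that the column is constant. The new array has the same law as $\omega$, and all its row sums have changed by the same amount.

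Perform this operation on $\omega$ three times independently. Denote the arrays obtained by $\omega^{(i)}$ and the changes by $D_B^{(i)}$, $i=1,2,3$. For a given column $k\in B$, the probability that it is constant and receives three prescribed values of $A_k$ is at least $p^{3n}$. For two prescribed values it is at least $p^{2n}$.

**Lemma 4.** *Let $a,\kappa>0$. Suppose that for every $m$ there are $t$ and a finite set $B\subset(m,\infty)$ such that, with probability at least $\kappa$, the three points $f(t)\exp(-itD_B^{(i)})$ lie in no disc of radius less than $a$. Then every estimator based on $n$ observations satisfies $\|\hat f_n-f_\theta\|\ge a$ a.s. for almost every $\theta$.*

**Proof.** Let $\mu$ be the product of Lebesgue measure and $P$. Suppose that the error is less than $a$ on a set $S$ of pairs $(\theta,\omega)$ with $0<\mu(S)<\infty$. Let $E$ be the event in the statement. The three pairs $(\theta-D^{(i)}_B,\omega^{(i)})$ give the same observations. Hence, on $E$, they cannot all belong to $S$.

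Choose $S_0$ with $\mu(S\triangle S_0)<\eta$, where $S_0$ is a finite union of products of a bounded interval and an event depending on finitely many columns. For large $m$, those columns are outside $B$. So the set where $(\theta,\omega)\in S_0$ and $E$ occurs has measure at least $\kappa\mu(S_0)$.

Each $D_B^{(i)}$ is a sum of independent symmetric terms, and by (9) it tends to zero in probability as $m\to\infty$. Therefore all three pairs stay in $S_0$, except on a part of this set of measure $o(1)$. Each pair is distributed according to $\mu$, so it lies in $S_0\setminus S$ on a set of measure less than $\eta$. We obtain $\kappa(\mu(S)-\eta)\le3\eta$, which is false for small $\eta$. ■

Put
$$\alpha_k(t)=\max_{y,y'\in A_k}\operatorname{dist}\big(t(y-y'),2\pi\mathbb Z\big).$$
The next lemma shows that if $F$ is not Rajchman, then arbitrarily remote terms of the series influence some large value of $f$.

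**Lemma 5.** *If $F$ is not Rajchman, there is $\delta\in(0,1]$ such that for every $m$ some $t$ satisfies*
$$|f(t)|\ge\delta\quad\text{and}\quad\sum_{k>m}\alpha_k(t)^2\ge\delta .$$

**Proof.** Put $d(t)=(2-2|f(t)|^2)^{1/2}$. This is the $L^2$ norm of $e^{it(Z_1-Z_2)}-1$, so $d(t-s)$ is a pseudometric on the line. Since $1-|f|^2$ is at most the sum of the corresponding quantities for the $Y_k$, we have $d(t)^2\le\sum_k\alpha_k(t)^2$. Each $\alpha_k$ is even and subadditive.

Suppose that the lemma is false, and put $E_\delta=\{t:|f(t)|\ge\delta\}$. For every $\eta\le\delta$ there is $m$ such that $\sum_{k>m}\alpha_k^2<\eta$ on $E_\eta\supset E_\delta$. Then, for $s,t\in E_\delta$,
$$d(t-s)^2\le\sum_{k\le m}\alpha_k(t-s)^2+4\eta .$$
The finite sum depends only on finitely many phases modulo $2\pi$. Hence every $E_\delta$ is totally bounded for $d$. Some $E_\delta$ is unbounded on the line, so taking differences gives arbitrarily large $\tau$ with $d(\tau)\le1/2$.

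The set $U=\{t:d(t)\le1\}$ is contained in $E_{1/2}$. Cover it by finitely many $d$-balls of radius $1/2$, and add a large $\tau$ as above to their centres. The new centres lie in some interval $[1,L]$, and for each $t\in U$ one of them, say $s$, satisfies $t-s\in U$.

Starting from arbitrarily large points of $U$ and repeating this step, we find that $U$ meets every interval of length $L$ on the positive half-line. By uniform continuity,
$$\liminf_{T\to\infty}\frac1T\int_0^T|f(t)|^2dt>0 .$$
By Wiener's theorem $F$ has an atom, which is a contradiction. ■

**Proof of Theorem 3.** Sufficiency follows from (2).

Necessity. Take $\delta$ from Lemma 5, and put $\gamma=\sqrt\delta/2$ and $q=p^{2n}$. Given $m$, choose $t$ as in Lemma 5 and write $\alpha_k=\alpha_k(t)$. For any $B$, the variable $t(D_B^{(1)}-D_B^{(2)})$ is a sum of independent symmetric terms $W_k$, $k\in B$. The distance of $W_k$ from $2\pi\mathbb Z$ is at most $\alpha_k$, and $W_k\equiv\alpha_k\pmod{2\pi}$ with probability at least $q$.

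We find $B\subset(m,\infty)$ such that
$$P\Big(\operatorname{dist}\Big(\sum_{k\in B}W_k,2\pi\mathbb Z\Big)\ge\gamma\Big)\ge\kappa,\tag{10}$$
where $\kappa>0$ depends only on $q$ and $\delta$. Let $\eta\in(0,1)$ be a small number, depending on $q$ and $\delta$, to be fixed below. Consider only indices $k>m$. There are three cases.

(a) Some $\alpha_k$ exceeds $\gamma$. Take $B=\{k\}$. The probability in (10) is at least $q$.

(b) All $\alpha_k$ are at most $\gamma$, and those exceeding $\eta$ have sum greater than $\gamma$. Choose among the latter a set $B$ with sum in $(\gamma,2\gamma]$. It has at most $2\gamma/\eta$ elements. Since $2\gamma\le1$, the probability in (10) is at least $q^{2\gamma/\eta}$.

(c) The $\alpha_k$ exceeding $\eta$ have sum at most $\gamma$. Then the others have sum of squares at least $\delta-\gamma^2=3\delta/4$. For these indices, reduce $W_k$ modulo $2\pi$ to $[-\eta,\eta]$. The reduced variable is symmetric, with variance between $q\alpha_k^2$ and $\eta^2$. Choose a finite $B$ with total variance in $[q\delta/2,\,q\delta/2+\eta^2]$. By the Berry–Esseen inequality, for sufficiently small $\eta$ the reduced sum lies in $[1,2]$ with probability bounded below in terms of $q$ and $\delta$.

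This proves (10). On its event, two of the points in Lemma 4 are at distance at least $2\delta\gamma/\pi$. So that lemma applies with $a=\delta\gamma/\pi$, which does not depend on $n$. ■

The lower bound $p$ on the probabilities cannot be dropped. Let $F$ be the law of $\sum3^{-k}\xi_k$, with independent digits 0 and 1 and $P(\xi_k=1)=1/(k+1)$. It is continuous, and $|f(2\pi3^m)|\to1$. Nevertheless, the estimator $\hat\theta$ from Proposition 1 equals $\theta$ with probability at least $1-\sum_k(k+1)^{-n}$, which tends to 1.

## 5. The smallest limiting error

In this section, $F$ is the law of $\sum_{k\ge1}\rho^k\xi_k$, where $0<\rho<1$ and the $\xi_k$ are independent and identically distributed on a finite set $A$ of at least two points, all with positive probability. These are the self-similar laws with equal ratios.

Let $K$ be the support of $F$. Let $c_m(t)$ and $R_m(t)$ be the centre and radius of the smallest disc containing $\{e^{itx}:x\in\rho^mK\}$. Since $\rho^mK$ contains a translate of $\rho^{m+1}K$, the radius is nonincreasing in $m$. Define
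$$e(F)=\lim_{m\to\infty}\sup_t|f(t)|R_m(t).$$
As $R_m\le1$ and $R_m\to0$ uniformly on bounded sets, we have $e(F)\le\limsup_{t\to\infty}|f(t)|$.

**Theorem 4.** *In the location model generated by such $F$, there is an estimator with*
$$\limsup_{n\to\infty}\|\hat f_n-f_\theta\|\le e(F)\quad\text{a.s. for every }\theta .$$
*For every $n$ and every estimator, $\|\hat f_n-f_\theta\|\ge e(F)$ a.s. for almost every $\theta$.*

We use the notation of Section 4 with $Y_k=\rho^k\xi_k$.

**Lemma 6.** *Suppose that $F$ is not Rajchman, and let $a,\eta>0$. There is $M$ such that, whenever $|f(t)|\ge a$, some set $B'$ of at most $M$ indices satisfies $\sum_{k\notin B'}\alpha_k(t)\le\eta$.*

**Proof.** We have $|f(t)|^2\le\exp(-4p^2\pi^{-2}\sum_k\alpha_k(t)^2)$. So $\sum_k\alpha_k(t)^2$ is bounded on the set where $|f(t)|\ge a$. By (4), $1/\rho$ is a Pisot number. Hence $\rho$ is a root of an integer polynomial $\Pi(z)=\sum_{i=0}^s\pi_iz^i$ with no zeros on the unit circle.

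Fix $v\in A-A$. For $k\ge1$, let $\epsilon_k$ be the difference between $t\rho^kv/(2\pi)$ and the nearest integer. For $k\le0$, put $\epsilon_k=0$. The numbers $\nu_k=\sum_i\pi_i\epsilon_{k+i}$ are bounded, vanish for $k\le-s$, and are integers for $k\ge1$. Their sum of squares is bounded. So the number of nonzero $\nu_k$ is bounded, uniformly in $t$.

Since $1/\Pi$ has an absolutely convergent Fourier series on the circle, $\epsilon$ is the convolution of $\nu$ with a fixed summable sequence. Thus $\sum|\epsilon_k|$, taken over indices at a distance greater than $L$ from the support of $\nu$, tends to zero as $L\to\infty$, uniformly in $t$. Take $L$ large, and let $B'$ be the union of the remaining indices over all $v$. ■

**Proof of Theorem 4.** Upper bound. Let $a_0=\min A$ and $m=\lceil\sqrt{\log n}\,\rceil$. For every fixed $L$, almost surely for large $n$, some error has its first $m+L$ digits equal to $a_0$. That error exceeds $\min K$ by at most $\rho^{m+L}\operatorname{diam}K$. For large $L$, this is less than the contribution of any larger digit in one of the first $m$ places. So the smallest error also has its first $m$ digits equal to $a_0$.

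Consequently $V=\min_iX_i-a_0\sum_{k\le m}\rho^k$ satisfies $V-\theta\in\rho^mK$. The estimator
$$\hat f_n(t)=f(t)\,e^{itV}\,\overline{c_m(t)}$$
then has error at most $|f(t)|R_m(t)$ at each $t$.

Lower bound. We may assume that $e(F)>0$, so that $F$ is not Rajchman. Take $a,\eta>0$ with $a+\eta<e(F)$. For each $m$, choose $t$ with $|f(t)|R_m(t)>a+\eta$. Take $B'$ from Lemma 6 and put $B=B'\cap(m,\infty)$. After a rotation, the finite set
$$\Big\{\exp\Big(it\sum_{k\in B}\rho^ky_k\Big):y_k\in A\Big\}$$
is within Hausdorff distance $\eta$ of $\{e^{itx}:x\in\rho^mK\}$. So its smallest enclosing disc has radius greater than $a/|f(t)|$.

This disc is determined by at most three points of the set. With probability at least $p^{3nM}$, all columns in $B$ are constant and the three resamplings give the digits of these points. Lemma 4 therefore applies. Letting $a$ increase to $e(F)$ along a sequence completes the proof. ■

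Suppose that $K-K$ contains a neighbourhood of zero. Then, for fixed $m$ and all large $t$, the set $\{e^{itx}:x\in\rho^mK\}$ contains two opposite points, and $R_m(t)=1$. Hence
$$e(F)=\limsup_{t\to\infty}|f(t)|,$$
and by (2) the kernel estimator $f_n^*$ attains the smallest limiting error. Knowing the distribution completely, apart from its location, does not lower this error.

This applies to every Bernoulli convolution with $\rho\ge1/3$, for which $K-K$ is an interval. For the Cantor distribution, $\rho=1/3$, the points $t=\pi3^m$ give
$$e(F)\ge\prod_{k\ge1}\cos(\pi3^{-k})>0.46 .$$
Thus, for almost every location, every estimator almost surely makes an error greater than $0.46$ at every sample size.
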